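# Unbiased Preemption for Systems with Multi-Class Updates: A Sharp Worst-Case Age Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server turns i.i.d. samples into updates for a monitor. The class of a sample sets its value, is correlated with its processing time, and is learned only on completion. Aborting slow samples can lower the age of information (AoI), but it discriminates against slow classes. We ask how fresh the monitor can be if it must be *unbiased*: in the time average, the class and processing time of the displayed update must have the same distribution as at the source. For rate $\lambda$ Poisson arrivals and any known processing time distribution with finite mean $E[Y]$, we construct an exactly unbiased preemptive policy with average AoI at most $(1+\sqrt2)E[Y]+\sqrt2/\lambda$. For values that do not decay, it earns the same value of information (VoI) as a server that never preempts and never waits. In contrast, every non-preemptive policy has average AoI at least the standard deviation of $Y$. When aborted work is lost, the coefficient $1+\sqrt2$ is the best possible in the worst case over all causal policies, even if the server may drop finished updates.

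## I. Introduction

Suppose that a server analyzes time-stamped samples one at a time, and that a monitor displays the latest result. The samples that take longest to analyze may be the ones that matter most. Arafa and Yates [1] give the example of a camera at a crosswalk, where crowded frames are both slower to process and more valuable. They model this with sample classes that are revealed only after processing, and they find the waiting policy that best trades AoI against VoI.

Their server never preempts, on the grounds that preemption removes slow samples more often than fast ones. Indeed, a server that abandons every slow frame keeps the monitor fresh, but the monitor never shows a crowded crosswalk. Giving up preemption is costly, however. The average AoI then grows with the variance of the processing time, and it is infinite when that variance is infinite.

VoI is a time average. When values do not decay, it depends only on the fraction of time for which each class is displayed, and not on how many updates of that class are delivered. A server can therefore abort most slow samples and compensate by leaving the survivors on display for longer. Both the occasional long computation and the long display add to the age. This leads us to ask

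> *how fresh can a monitor be if it must display every kind of sample for its true fraction of the time?*

We answer this in the worst case over processing time distributions, for a server that loses the work it aborts. When samples are available at will, an exactly unbiased monitor can always achieve an average AoI of at most $1+\sqrt2$ times the mean processing time. No smaller constant works for all distributions. With Poisson arrivals, the upper bound increases by $\sqrt2/\lambda$. We also give a VoI guarantee for convex decaying values.

### A. Related Work

Age-optimal waiting without preemption was found in [2], and [1] extends it to classes and values. Waiting was combined with a fixed preemption cutoff in [3], and fixed cutoffs were shown to minimize peak age in [4]. More recent studies treat multi-threshold preemption [5] and preemption probabilities that depend on the elapsed service time [6].

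The closest result on preemption is due to Li, İnce and Uysal [7]. They derive optimality equations over all causal sampling and preemption policies, and show that a finite mean service time suffices for a finite average age. None of [3]–[7] constrains which samples the monitor ends up displaying. We show that a finite mean still suffices when the display must be exactly unbiased, that it is then also necessary, and we find the best constant.

The ingredients of our policy come from simulation. The bias caused by aborting long runs of a sampler is a known issue in perfect sampling [8]. Random truncation corrected by inverse survival probabilities is a standard debiasing method [9], and importance weights were used as the holding times of a jump process in [10]. The effect of sample-dependent computing times on the state seen in real time is analyzed in [11], which notes that uninterrupted i.i.d. sampling is unbiased. To our knowledge, the age cost of such a correction has not been studied. Our contributions are the timeout schedule, its age guarantee, and the matching lower bound.

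### B. Notation

We write $[x]^+$ for the positive part of $x$, $\mathbf 1\{\cdot\}$ for an indicator, and $H_n=\sum_{j=1}^n 1/j$. A timeout $\tau$ has *survival function* $s$ if $P(\tau\ge t)=s(t)$ for all $t\ge0$.

## II. System Model

We use the model of [1] and add preemption. Samples arrive as a Poisson process of rate $\lambda\in(0,\infty]$, where $\lambda=\infty$ means that a fresh sample is available at will. Each sample has a class $C\in\{1,\dots,M\}$ and a processing time $Y\ge0$, with $P(C=i)=p_i$ and $E[Y]>0$. The pairs $(C,Y)$ are i.i.d. across samples and independent of the arrival times. Within a pair, any dependence is allowed.

The server holds one sample at a time and has no buffer. It may block arrivals, and it may abort the sample in service at any moment. Blocked and aborted samples are lost. The server learns $(C,Y)$ only if processing finishes, and the resulting update then immediately replaces the one at the monitor. A policy may be randomized and may use the whole observed past.

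Let $X$ be an exponential $(\lambda)$ variable independent of $(C,Y)$, with $X=0$ if $\lambda=\infty$, and let
$$Z=X+Y .$$
This is the time needed to obtain a sample and process it.

Update $k$ is delivered at time $D_k$, with $D_0=0$, and has class $C_k$ and processing time $Y_k$. Because of preemption, $(C_k,Y_k)$ need not be distributed as $(C,Y)$. Epoch $k$ has length $T_k=D_k-D_{k-1}$, and update $k-1$ is displayed throughout it. We consider policies that admit finitely many samples per epoch and satisfy $E[D_N]<\infty$ and $E[D_N]\to\infty$.

A class $i$ update of age $t$ has value $\nu_i(t)\in[0,\infty)$. The long-term averages are defined as in [1]:
$$\overline{\mathrm{AoI}}=\limsup_{N\to\infty}\frac{\sum_{k=1}^N E\big[Y_{k-1}T_k+\tfrac12T_k^2\big]}{E[D_N]},\tag{1}$$
$$\overline{\mathrm{VoI}}=\limsup_{N\to\infty}\frac{\sum_{k=1}^N E\big[\int_0^{T_k}\nu_{C_{k-1}}(Y_{k-1}+t)\,dt\big]}{E[D_N]}.\tag{2}$$

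## III. Problem Formulation and Objective

A policy is **unbiased** if, for every bounded measurable $f$,
$$\lim_{N\to\infty}\frac{\sum_{k=1}^N E\big[f(C_{k-1},Y_{k-1})\,T_k\big]}{E[D_N]}=E[f(C,Y)].\tag{3}$$
It is **class-unbiased** if (3) holds for every $f$ that depends only on the class. This weaker property is equivalent to having $\overline{\mathrm{VoI}}=\sum_ip_i\nu_i$ for every choice of fixed values $\nu_i(t)\equiv\nu_i$.

The zero-wait blocking policy admits a sample whenever the server is idle and never aborts. It is unbiased because $T_k$ is independent of update $k-1$. Its average AoI is
$$E[Y]+\frac{E[Z^2]}{2E[Z]}.\tag{4}$$

Our objective is the smallest AoI that can be guaranteed subject to (3), in terms of the mean processing time. The upper bound will satisfy the stronger of the two constraints, and the lower bound will assume only the weaker one.

## IV. Main Result

Section IV-A describes the policy and states the results, and Section IV-B interprets them. Examples follow in Section V. The proofs are in Sections VI and VII.

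### A. Solution Summary

An *attempt* with timeout $\tau$ admits the next arrival and processes it. The timeout runs from the start of the attempt, so it covers the wait for the arrival as well. If $Z\le\tau$, the attempt succeeds and an update is delivered. Otherwise it fails at time $\tau$, and any sample in service is aborted. A *search* is a sequence of back-to-back attempts that ends at the first success.

For a time scale $\theta>0$, define the survival function
$$s(t)=\frac{\theta}{\sqrt{\theta^2+\sqrt2\,\theta t+2t^2}}.\tag{5}$$
Choose $\theta$ to solve
$$E\Big[\int_0^Z s(t)\,dt\Big]=\theta\,E[s(Z)],\tag{6}$$
and set
$$a=E[s(Z)],\qquad \theta'=\frac{E\big[\int_0^Z s(t)^2dt\big]}{E[s(Z)^2]}.\tag{7}$$
We will show that (6) has a unique solution and that $a>1/2$.

The **hold-and-search policy** repeats two steps, starting with a search that produces update $0$.

1. **Hold.** If the attempt that produced the displayed update lasted $z$, block all arrivals for the time
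$$w(z)=\sqrt{\theta^2+\sqrt2\,\theta z+2z^2}-\theta.\tag{8}$$
2. **Search.** Draw the timeouts independently, by one of two rules.
   - *Plain rule*, used if $\theta'\ge\theta$. Every timeout has survival function $s$.
   - *Paired rule*, used if $\theta'<\theta$. With probability $1/(2a)$, the first timeout is *long*, with survival function $2s-s^2$. All other timeouts are *short*, with survival function $s^2$.

A long timeout is the maximum of two independent draws from $s$, and a short timeout is the minimum of two such draws.

**Theorem 1.** *Let $\lambda\in(0,\infty]$ and $E[Y]<\infty$. The hold-and-search policy is well defined and unbiased, and*
$$\overline{\mathrm{AoI}}\le E[Y]+\sqrt2\,E[Z]=(1+\sqrt2)E[Y]+\frac{\sqrt2}{\lambda}.\tag{9}$$
*If every value function is convex and nonincreasing, then also*
$$\overline{\mathrm{VoI}}\ge E\Big[\nu_C\Big(Y+\frac{Z}{\sqrt2}+\sqrt2\,E[Z]\Big)\Big].\tag{10}$$

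**Theorem 2.** *For every $\epsilon>0$, there is a system with finitely many classes, each with a deterministic processing time, in which every class-unbiased policy has*
$$\overline{\mathrm{AoI}}\ge(1+\sqrt2-\epsilon)E[Y]$$
*for every $\lambda\in(0,\infty]$. This remains true if the server, on finishing an update and seeing its class, may drop it instead of delivering it.*

For $\lambda=\infty$, the two theorems give
$$\sup_{(C,Y):\ 0<E[Y]<\infty}\ \ \inf_{\text{unbiased policies}}\ \frac{\overline{\mathrm{AoI}}}{E[Y]}=1+\sqrt2 .$$

The following elementary bounds serve as benchmarks.

**Proposition 1.**

*(a) Every unbiased policy has $\overline{\mathrm{AoI}}\ge\frac32E[Y]$, also when $E[Y]=\infty$.*

*(b) Let $E[Y]<\infty$, and let $\sigma\in[0,\infty]$ be the standard deviation of $Y$. Every non-preemptive policy has $\overline{\mathrm{AoI}}\ge\sigma$. If it is also unbiased, then $\overline{\mathrm{AoI}}\ge E[Y]+\sigma$.*

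### B. Discussion

Theorem 1 replaces the second-moment term of (4) by $\sqrt2E[Z]$ without changing the distribution of the displayed sample. With Proposition 1(a), it shows that an unbiased policy with finite AoI exists if and only if $E[Y]<\infty$.

The policy need not be optimal for a particular distribution. For $\lambda=\infty$, however, it is always within a factor $2(1+\sqrt2)/3<1.61$ of the best unbiased policy. We do not claim that the coefficient of $1/\lambda$ in (9) is sharp.

A heuristic explains the constant. Suppose that an update with a long processing time $t$ is displayed for time $\kappa t$. Unbiasedness then requires attempts with timeouts beyond $t$ to be launched at rate $1/(\kappa t)$. The age at delivery contributes $E[Y]$ to the average AoI, the long displays contribute about $\kappa E[Y]/2$, and the long attempts contribute about $E[Y]/\kappa$. The sum is smallest at $\kappa=\sqrt2$. The main work in Theorem 1 is to show that short attempts and repeated failures cost no more than this calculation allows.

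The hold (8) increases with the duration of the last attempt. This is the reverse of the threshold rules in [1] and [2], which wait longest after fast updates.

The correction concerns time averages only. Counted one by one, the delivered updates still favor fast samples, so blocking may remain preferable when values decay very quickly. For convex nonincreasing values, (10) limits the loss. No unbiased policy can exceed $E[\nu_C(Y)]$, and (10) is the same expression with an added delay. That delay involves only the sample's own $Z$ and the mean $E[Z]$.

## V. Examples: Hyperexponential and Pareto Service

Let $\lambda=\infty$, and consider three processing time distributions.

- **System A** has the service times of the first example in [1]: two equally likely exponential classes, with means $10$ and $1$.
- **System B** has a rare slow class. Class 1 has probability $0.01$ and is exponential with mean $100$. Class 2 is exponential with mean $1/0.99$.
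- **System C** has $P(Y>t)=(1+t)^{-3/2}$, with any assignment of classes.

The entries below follow from (4), Proposition 1(b) and Theorem 1.

| | A | B | C |
|---|---|---|---|
| $E[Y]$ | $5.5$ | $2$ | $2$ |
| AoI of zero-wait blocking | $14.68$ | $52.51$ | $\infty$ |
| AoI of any unbiased non-preemptive policy | $\ge13.91$ | $\ge16.07$ | $\infty$ |
| AoI of any non-preemptive policy | $\ge8.41$ | $\ge14.07$ | $\infty$ |
| AoI of hold-and-search | $\le13.28$ | $\le4.83$ | $\le4.83$ |

In Systems B and C, hold-and-search is fresher than every non-preemptive policy, including those that ignore value.

System B also shows the bias of ordinary preemption. A server that aborts at time $5$ and never waits displays class 1 for the fraction
$$\frac{0.01(1-e^{-0.05})}{0.01(1-e^{-0.05})+0.99(1-e^{-4.95})}<0.0005$$
of the time. Hold-and-search displays it for exactly the fraction $0.01$.

## VI. Derivation of Theorem 1

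For $x\ge0$, define
$$r(x)=\frac1{\sqrt{1+x+x^2}},\qquad u(x)=x\,r(x),\qquad R(x)=\int_0^xr(y)\,dy,\qquad \Psi(x)=\int_0^xr(y)^2dy .$$
Inside expectations, these functions are evaluated at $x=\sqrt2Z/\theta$. In particular, $s(Z)=r$ and $a=E[r]$.

### A. The Time Scale

Equation (6) is equivalent to $E[R/\sqrt2-r]=0$. As a function of $x$, the integrand increases strictly from $-1$ to $\infty$, and its absolute value is at most $1+x$. Since $0<E[Z]<\infty$, the expectation is continuous and strictly decreasing in $\theta$, with limits $\infty$ and $-1$. Hence (6) has a unique solution, and at this solution
$$E[R]=\sqrt2\,a.\tag{11}$$

Next, $r^{-2}=(x+\frac12)^2+\frac34\ge\sqrt3(x+\frac12)$. It follows that $-r'=(x+\frac12)r^3\le r/\sqrt3$, and integration gives $R\ge\sqrt3(1-r)$. By (11), $\sqrt2a\ge\sqrt3(1-a)$, so $a>1/2$. The policy is therefore well defined.

From now on, we choose the time unit so that $\theta=1$.

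### B. One Search

Poisson arrivals are memoryless, and the samples are i.i.d. We may therefore suppose that attempt $j$ draws an independent copy $\xi^{(j)}$ of $\xi=(C,Y,Z)$, independent of its timeout $\tau_j$. The attempt lasts $U_j=\min(Z^{(j)},\tau_j)$. Sums over $j$ below range over the attempts made in one search.

We claim that under either rule,
$$E\Big[\sum_j\mathbf 1\{\tau_j\ge t\}\Big]=\frac{s(t)}a.\tag{12}$$
Under the plain rule, the number of attempts is geometric with mean $1/a$, and whether an attempt is made is independent of its own timeout. This gives (12).

Under the paired rule, the expected number of long attempts is $1/(2a)$. A long attempt ends the search with probability
$$\frac{E[2r-r^2]}{2a}=1-\frac{E[r^2]}{2a}.$$
In the remaining case, the search makes a geometric number of short attempts, with mean $1/E[r^2]$. So the expected number of short attempts is also $1/(2a)$. Since $(2s-s^2)+s^2=2s$, (12) follows.

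Each $\xi^{(j)}$ is independent of $\tau_j$ and of whether attempt $j$ is made. For nonnegative $f$ and $g$, (12) therefore gives
$$E\Big[\sum_jf(\xi^{(j)})\mathbf 1\{Z^{(j)}\le\tau_j\}\Big]=\frac{E[f(\xi)s(Z)]}a,\tag{13}$$
$$E\Big[\sum_j\int_0^{U_j}g(t)\,dt\Big]=\frac1aE\Big[\int_0^Zg(t)s(t)\,dt\Big].\tag{14}$$
Exactly one attempt succeeds, so (13) specifies the distribution of the delivered update.

Let $G=\sum_jU_j$ be the length of the search. By (14) and (6), $E[G]=1$. By (13), the successful attempt has mean length $E[Zs(Z)]/a$. The failed attempts thus have expected total length $\omega/a$, where
$$\omega=a-E[Zs(Z)]=E\Big[r-\frac u{\sqrt2}\Big]\ge0.\tag{15}$$

After any failure, the rest of the search consists of i.i.d. attempts. Its conditional mean length is the mean length of one attempt divided by the success probability. This is $1$ under the plain rule and $\theta'$ under the paired rule, so in both cases it equals
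$$c=\min(1,\theta').$$
Now expand $\frac12G^2=\sum_j\frac12U_j^2+\sum_jU_j\sum_{l>j}U_l$. Only failed attempts $j$ contribute to the second sum. Using (14) with $g(t)=t$, we obtain
$$\frac a2E[G^2]=E\Big[\int_0^Zt\,s(t)\,dt\Big]+c\,\omega.\tag{16}$$
This is finite because $t\,s(t)\le1/\sqrt2$.

### C. Bias and Age

Let $\xi_k=(C_k,Y_k,Z_k)$ describe the attempt that produced update $k$, and let $G_k$ be the length of the search containing that attempt. The searches are i.i.d., so $G_k$ is independent of $\xi_{k-1}$. By (8),
$$T_k=\frac1{s(Z_{k-1})}-1+G_k.$$
Consequently,
$$E[T_k\mid\xi_{k-1}]=\frac1{s(Z_{k-1})},\qquad E[T_k^2\mid\xi_{k-1}]=\frac1{s(Z_{k-1})^2}+\operatorname{Var}(G).\tag{17}$$
The first identity cancels the factor $s(Z)$ in (13). For every nonnegative $f$,
$$E[f(\xi_{k-1})T_k]=\frac{E[f(\xi)]}a,\qquad E[T_k]=\frac1a.\tag{18}$$
This proves that the policy is unbiased.

Substituting (13), (17) and (18) in (1) gives $\overline{\mathrm{AoI}}=E[Y]+J$, where
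$$J=\frac12E\Big[\frac1r\Big]+\frac a2\operatorname{Var}(G).\tag{19}$$
Since $(1/r)'=(x+\frac12)r$, we have
$$\int_0^Zt\,s(t)\,dt=\frac12\int_0^xy\,r(y)\,dy=\frac12\Big(\frac1r-1\Big)-\frac R4 .$$
Combining this with (11), (16) and $E[G]=1$ yields
$$J=E\Big[\frac1r\Big]-\frac12-\frac a2-\frac a{2\sqrt2}+c\,\omega .$$
Define
$$\gamma=\sqrt2\,c,\qquad L=\frac12+\frac r2+\frac u4-\Big(\frac1r-x\Big).$$
Using (15) and $x=\sqrt2Z$, we arrive at the identity
$$J-\sqrt2E[Z]=\frac{\gamma-\frac12}{\sqrt2}\;\omega-E[L].\tag{20}$$
To prove (9), it remains to show that the right side is nonpositive. We will use the two inequalities contained in $c=\min(1,\theta')$, namely
$$\gamma\le\sqrt2,\qquad \gamma\,E[r^2]\le E[\Psi].\tag{21}$$

### D. The Age Bound

**Lemma 1.** *For every $x\ge0$,*
$$\Psi\le u\,(1+0.21u^2),\qquad r-r^2\le u\Big(\frac35-\frac{u^2}2\Big),\qquad L\ge u\Big(\frac{25}{64}-\frac{u^2}6\Big).$$

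*Proof.* We have $0\le u<1$ and $u^2+ur+r^2=1$. Put $v=r+u/2=\sqrt{1-3u^2/4}$.

For the first bound, $du/dx=r^2v$, so
$$\Psi=\int_0^u\Big(1-\frac34y^2\Big)^{-1/2}dy.$$
Thus $\Psi/u$ is a power series in $u^2$ with nonnegative coefficients, and is convex in $u^2$. It equals $1$ at $u=0$ and $2\pi/(3\sqrt3)<1.21$ at $u=1$. The bound follows.

For the second bound, the identities $1-r^2=u(u+r)$ and $1-u^2=r(u+r)$ give
$$r-r^2=u\,\frac{1-u^2}{1+r}=u\Big[\frac{1-u^2}2+\frac{u+r}2\cdot\frac{r(1-r)}{1+r}\Big].$$
From $(u+r)^2=1+ur\le1+(u+r)^2/4$ we get $u+r\le2/\sqrt3$. Also,
$$\frac{r(1-r)}{1+r}=3-(1+r)-\frac2{1+r}\le3-2\sqrt2 .$$
The last product in the bracket is therefore at most $(3-2\sqrt2)/\sqrt3<1/10$.

For the third bound, $1/r-x=(r+u)/(1+u)=(v+u/2)/(1+u)$. Using $v\le1-3u^2/8$ and $u(1-u)\le1/4$,
$$L=\frac{1-v(1-u)}{2(1+u)}\ge u\Big[\frac12-\frac u4-\frac{u(1-u)}{16(1+u)}\Big]\ge u\Big(\frac{31}{64}-\frac u4\Big).$$
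Finally, $u/4\le3/32+u^2/6$ by the arithmetic–geometric mean inequality. ∎

Lemma 1 shows that $L\ge0$. If $\gamma\le1/2$, the right side of (20) is therefore nonpositive, because $\omega\ge0$.

Suppose that $1/2<\gamma\le\sqrt2$. By (15) and (21),
$$\omega\le E\Big[r-r^2+\frac\Psi\gamma-\frac u{\sqrt2}\Big].$$
Applying Lemma 1 in (20) gives
$$\sqrt2\,\big(J-\sqrt2E[Z]\big)\le E\big[u\,Q(u^2)\big],$$
where
$$Q(q)=\Big(\gamma-\frac12\Big)\Big(\frac35-\frac q2+\frac{1+0.21q}\gamma-\frac1{\sqrt2}\Big)-\sqrt2\Big(\frac{25}{64}-\frac q6\Big).$$
Since $Q$ is affine in $q$, it suffices to show that $Q(0)$ and $Q(1)$ are negative.

At $q=0$, the first product has $\gamma$-derivative $\frac1{2\gamma^2}+\frac35-\frac1{\sqrt2}$, which is positive for $\gamma\le\sqrt2$. Hence
$$Q(0)\le\frac35\Big(\sqrt2-\frac12\Big)-\frac{25\sqrt2}{64}<0.549-0.552<0.$$
At $q=1$, the first product is at most
$$\Big(\gamma-\frac12\Big)\Big(\frac{1.21}\gamma-0.6\Big)=1.51-0.6\gamma-\frac{0.605}\gamma\le1.51-0.6\Big(\gamma+\frac1\gamma\Big)\le0.31 .$$
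Hence $Q(1)\le0.31-43\sqrt2/192<0.31-0.316<0$.

This proves $J\le\sqrt2E[Z]$, which is (9).

### E. The Value Bound

We have $x+\frac12\le1/r\le1+x$. By (19), $a>1/2$ and $J\le\sqrt2E[Z]$,
$$\frac12\operatorname{Var}(G)\le2\Big(J-\frac12E\Big[\frac1r\Big]\Big)\le\sqrt2E[Z]-\frac12 .$$
Condition on $\xi_{k-1}=(i,y,z)$, and consider the probability measure
$$B\longmapsto s(z)\,E\Big[\int_0^{T_k}\mathbf 1\{y+t\in B\}\,dt\ \Big|\ \xi_{k-1}=(i,y,z)\Big].$$
This is the time-average distribution of the age while such an update is displayed. By (17), its mean is
$$y+\frac1{2s(z)}+\frac{s(z)}2\operatorname{Var}(G)\le y+\frac z{\sqrt2}+\sqrt2E[Z].$$
By Jensen's inequality and monotonicity, the average of $\nu_i$ under this measure is at least $\nu_i(y+z/\sqrt2+\sqrt2E[Z])$. Averaging over $\xi_{k-1}$ with (18) gives (10), and Theorem 1 is proved. ∎

## VII. Derivation of the Lower Bounds

### A. Proof of Theorem 2

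Let class $i\in\{1,\dots,M\}$ have processing time $i$, with
$$p_i=\frac1{i(i+1)}\quad(i<M),\qquad p_M=\frac1M.$$
Then $P(Y\ge i)=1/i$ for $i\le M$, and $E[Y]=H_M$.

Fix $\kappa\in(0,\sqrt2)$ and an integer $K\ge1$ with $(1+\ln K)/K\le1-\kappa^2/2$. Note that $K$ does not depend on $M$. Define
$$b_i=\kappa i\quad(i<M),\qquad b_M=0,\qquad d_i=\frac{3Ki}{H_i}.$$
We first prove an inequality for a single admitted sample, and then sum it along an arbitrary policy.

**Lemma 2.** *For every class $i$ and every cutoff $\tau\in[0,\infty]$, the time in service $U=\min(Y,\tau)$ satisfies*
$$\frac12E\big[b_C^2\,\mathbf 1\{Y\le\tau\}\big]\le\frac12E\big[([U-b_i]^+)^2\big]+d_i\,E[U].\tag{22}$$

*Proof.* Let $n=\lfloor\min(\tau,M)\rfloor$. Since $p_jb_j^2\le\kappa^2$ for every $j$, the left side is at most $\kappa^2n/2$. We may therefore assume $n\ge1$. We have $U\ge\min(Y,n)$, and so $E[U]\ge H_n$. Put $\rho=(n+1)/(b_i+1)$.

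Suppose that $\rho\ge K$. Since $P(Y>t)\ge1/(t+1)$ for $0\le t<M$,
$$\frac12E\big[([U-b_i]^+)^2\big]\ge\int_{b_i}^n\frac{t-b_i}{t+1}\,dt=(n+1)\Big(1-\frac{1+\ln\rho}\rho\Big)\ge\frac{\kappa^2}2(n+1).$$
The last step holds because $(1+\ln\rho)/\rho$ decreases on $[1,\infty)$.

Suppose instead that $\rho<K$. Then $n<K(b_i+1)\le3Ki$. Since $n/H_n$ is nondecreasing in $n$,
$$\frac{\kappa^2n}2\le\frac n{H_n}E[U]\le\frac{3Ki}{H_{3Ki}}E[U]\le d_iE[U].$$
In both cases, (22) follows. ∎

Now take any class-unbiased policy, possibly one that drops finished updates. Number the samples admitted after time $0$. For the $j$th of them, condition on the initial update, all arrival times, all of the server's randomization, and the pairs $(C,Y)$ of the earlier admitted samples. This information determines:

- whether sample $j$ is admitted during the first $N$ epochs;
- the class $i$ on display while it is in service;
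- the time in service $\tau$ after which it would be aborted if still unfinished.

The pair $(C,Y)$ of sample $j$ is independent of this information. We may thus apply (22) conditionally and sum over all samples admitted in the first $N$ epochs. All terms are nonnegative, so sums and expectations can be interchanged.

Every delivered update is a finished sample. The left sides therefore sum to at least $\frac12\sum_{k=1}^NE[b_{C_k}^2]$.

On the right, the times in service within epoch $k$ add up to at most $T_k$. The function $t\mapsto([t-b_i]^+)^2$ is nondecreasing, convex and zero at the origin, and hence superadditive. It is also at most $(t-b_i)^2$. We conclude that
$$\frac12\sum_{k=1}^NE\big[b_{C_k}^2\big]\le\sum_{k=1}^NE\Big[\frac12\big(T_k-b_{C_{k-1}}\big)^2+d_{C_{k-1}}T_k\Big].$$
When the square is expanded, the terms $b_{C_k}^2$ telescope. Since $b_i^2\le2M^2$,
$$\sum_{k=1}^NE\Big[\frac12T_k^2\Big]\ge\sum_{k=1}^NE\big[(b_{C_{k-1}}-d_{C_{k-1}})T_k\big]-M^2 .$$

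Substitute this in (1). Here $Y_{k-1}=C_{k-1}$, so class-unbiasedness gives
$$\overline{\mathrm{AoI}}\ge\sum_{i=1}^Mp_i(i+b_i-d_i)=H_M+\kappa(H_M-1)-3K\Big(\frac1{H_M}+\sum_{i=1}^{M-1}\frac1{(i+1)H_i}\Big).$$
Because $H_i\to\infty$, the last term is $o(H_M)$ as $M\to\infty$. The lower bound is thus $(1+\kappa-o(1))E[Y]$, uniformly over policies and arrival rates. Taking $\kappa>\sqrt2-\epsilon$ and then $M$ large proves Theorem 2. ∎

### B. Proof of Proposition 1

For (a), fix $\ell>0$ and let $\tilde Y_k=\min(Y_k,\ell)$. Update $k\ge1$ is processed within epoch $k$, so $\tilde Y_k\le T_k$. Therefore
$$\sum_{k=1}^N\tilde Y_{k-1}T_k\le\frac12\sum_{k=1}^N\big(\tilde Y_{k-1}^2+T_k^2\big)\le\frac{\ell^2}2+\sum_{k=1}^NT_k^2 .$$
The numerator of (1) is then at least $\frac32\sum_{k=1}^NE[\tilde Y_{k-1}T_k]-\ell^2/4$. By (3), $\overline{\mathrm{AoI}}\ge\frac32E[\min(Y,\ell)]$. Letting $\ell\to\infty$ proves (a).

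For (b), a non-preemptive epoch consists of a waiting time followed by an independent copy of $Y$. Hence
$$E[T_k^2]\ge E[T_k]^2+\sigma^2\ge2\sigma E[T_k],$$
and the quadratic terms of (1) contribute at least $\sigma$. If the policy is unbiased, the terms $Y_{k-1}T_k$ contribute at least $E[\min(Y,\ell)]$ for every $\ell$, and therefore at least $E[Y]$. ∎
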